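\documentclass[10pt,conference,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage{algorithm,algpseudocode}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}
\newcommand{\E}{\mathbb{E}}
\newcommand{\bY}{\mathbf{Y}}
\newcommand{\bZ}{\mathbf{Z}}
\allowdisplaybreaks

\title{A Square-Root Law for the Secrecy Capacity of Binary Beampointing Channels with Unlabeled Echoes}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In the binary beampointing (BBP) wiretap channel, a base station lights at most $B$ of $K$ directions and hears the echoes of a legitimate user and an eavesdropper, whose directions are redrawn every $L$ channel uses. The existing model assumes that the base station knows which echo is whose. We ask how much signaling this knowledge costs. We remove the labels from the echoes and give the user an uplink of $r$ bits per block. For every fixed $K\ge2$, $B$ and $L$, the secrecy capacity is zero at $r=0$ and is of order $\sqrt r$ as $r\to0$. For fixed $K$ and $B$, as $r\to0$ and $L\to\infty$ at any relative speed, it is asymptotic to $\gamma\sqrt{2(1-1/K)\,r\ln2}$ bits per channel use. Here $\gamma=1$ if $B\ge2$, and $\gamma$ is the binary logarithm of the golden ratio if $B=1$. These results hold whether the uplink is public or private. When $B\ge2$ and the base station also has a free public downlink, we determine the long-block secrecy capacity for every $r$.
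\end{abstract}

\section{Introduction}
A millimeter-wave transmitter must find its receiver before a narrow beam is of any use. In joint communication and sensing (JCAS), it does so by listening to the reflections of its own signal. The binary beampointing (BBP) channel of Li and Caire \cite{BBP} describes this process with finitely many directions, on--off beams and noiseless echoes.

Li, Chen, Li and Caire \cite{source} added an eavesdropper to this channel. The eavesdropper's direction has the same law as the user's, and the base station (BS) hears both of them. A footnote in \cite{source} explains how the BS tells the echoes apart: they arrive with different delays, and a little signaling can assign each one to its node. These are two separate steps. The delays show that there are two reflectors, but they do not show which one is the user. That fact is the only asymmetry between the receivers, so all secrecy rests on it. This work asks how little signaling is enough. The obvious method spends one bit to identify the user in a fraction $r$ of the blocks, and its secrecy rate is proportional to $r$. We show that the optimal rate is proportional to $\sqrt r$ for small $r$.

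Without feedback, statistically identical receivers permit no secrecy \cite{Wyner,CK}. Public discussion can create an advantage \cite{Maurer,AC}, and output feedback can supply a key \cite{AhlswedeCai}. These ideas underlie work on generalized feedback \cite{Bassi} and secure JCAS \cite{Gunlu}, which is surveyed in \cite{survey}. The closest results concern feedback of limited rate. Ardestanizadeh et al.\ \cite{Ardestanizadeh} showed that on a physically degraded channel each private feedback bit adds at most one secret bit. Rezki, Khisti and Alouini \cite{Rezki} bounded the secrecy capacity of fading channels with a fixed number of feedback bits per block, and showed that one bit gives a positive rate. Time sharing their scheme gives a rate linear in the feedback rate. Liu, Cuff and Verd\'u \cite{LCV} studied the number of key bits per bit of interaction in source models. We know of no earlier analysis of unlabeled echoes, and of no earlier matching square-root bounds in the feedback rate.

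\paragraph*{Contributions}
(i) We prove an outer bound for all interactive schemes. It vanishes at $r=0$ and is of order $\sqrt r$ near zero. (ii) We give an inner bound of the same order for all channel parameters. (iii) We give a JCAS scheme that attains the exact leading constant when $r$ is small and $L$ is large. The constant is smaller for one beam than for two, and further beams do not change it. (iv) For $B\ge2$ and $L\to\infty$, we determine the secrecy capacity at every $r$ within a factor of two, and exactly if a free public downlink is available.

The converse combines Marton's sequential coupling \cite{Marton} with the principle that entropy changes little under a close coupling, as in Polyanskiy and Wu \cite{PW}. Charging the full entropy of the coupling would give only $O(\sqrt r\log(1/r))$, and we show how to remove the logarithm. The inner bounds use standard key agreement tools. The additional idea is to report one noisy vote for a large group of blocks, which allows almost all reconciliation data to be fixed in the code beforehand.

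\paragraph*{Organization}
Section \ref{sec:model} gives the model and two coding lemmas. The bounds are stated and proved in Section \ref{sec:main} and evaluated in Section \ref{sec:num}. Section \ref{sec:conc} lists what remains open.

\paragraph*{Notations}
We write $[n]=\{1,\dots,n\}$, and $\bar\theta$ for the bitwise complement of $\theta$. Logarithms are binary except for $\ln$. The binary entropy function is $h$, and $\varphi=(1+\sqrt5)/2$. The function
\[
J(x)=1-h\Big(\frac{1-x}{2}\Big)=\frac1{2\ln2}\sum_{k\ge1}\frac{x^{2k}}{k(2k-1)}
\]
is a convex increasing bijection of $[0,1]$. The series gives
\begin{equation}\label{eq:J}
\frac{x^2}{2\ln2}\le J(x)\le\min\Big\{x^2,\ \frac{x^2}{2(1-x^2)\ln2}\Big\}.
\end{equation}

\section{System Model}\label{sec:model}
Fix integers $K\ge2$, $B\in[K]$ and $L\ge1$. Transmission lasts $n=\ell L$ channel uses, divided into $\ell$ blocks. The directions $S_i^{(l)}$ of the user and $S_i^{(e)}$ of the eavesdropper, $i\in[\ell]$, are independent and uniform on $[K]$. Each receiver knows its own direction. At use $j$ of block $i$, the BS sends $\underline X_{i,j}\in\{0,1\}^K$ of Hamming weight at most $B$. The receivers observe the coordinates
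\[
Y_{i,j}^{(l)}=\underline X_{i,j}(S_i^{(l)}),\qquad Y_{i,j}^{(e)}=\underline X_{i,j}(S_i^{(e)}).
\]
This is the forward channel of \cite{source}. We change only the feedback.

\emph{Unlabeled echoes.} In each block the BS resolves two echo tracks, numbered $0$ and $1$, for instance by delay. The user is on track $\Theta_i$. The labels $\Theta_i$ are fair bits, independent of one another and of the directions, and no party is told them. The track directions are defined by $A_{i,\Theta_i}=S_i^{(l)}$ and $A_{i,1-\Theta_i}=S_i^{(e)}$. Thus all the variables $A_{i,0},A_{i,1},\Theta_i$ are independent and uniform. After each channel use the BS receives
\[
\big(\underline X_{i,j}(A_{i,0}),\ \underline X_{i,j}(A_{i,1})\big).
\]
Block $i$ is \emph{separated} if $A_{i,0}\ne A_{i,1}$. Revealing the labels to the BS would restore the feedback of \cite{source}.

\emph{Uplink.} Before use $j$ of block $i$, the user sends a symbol $F_{i,j}$ to the BS over a noiseless authenticated control link. The symbol may depend on the user's directions up to block $i$, its past outputs and its private randomness. It lies in a finite set $\mathcal F_{i,j}$ fixed by the code, where a singleton means silence. As in \cite{Ardestanizadeh}, the constraint is on the total size:
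\begin{equation}\label{eq:uplink}
\sum_{i,j}\log|\mathcal F_{i,j}|\le r\ell .
\end{equation}

\subsection{Definitions}
Let $F$ be the whole uplink transcript. Let $\bY$ collect the user's directions and outputs, and let $\bZ$ collect the eavesdropper's. The message $W$ is uniform on a set $\mathcal W$. Each input is a function of $W$, the private randomness $\Omega$ of the BS, and the echoes and uplink symbols received so far. The user decodes $W$ from $(\bY,F)$.

\begin{definition}\normalfont
A rate $R$ is achievable if there are codes satisfying \eqref{eq:uplink} for which, as $\ell\to\infty$, the error probability vanishes, $\liminf\frac1n\log|\mathcal W|\ge R$, and $\frac1nI(W;\bZ,F)\to0$. The secrecy capacity $C_s(r)$ is the supremum of the achievable rates.
\end{definition}

We also consider two enhancements. With a \emph{private uplink}, secrecy requires only $\frac1nI(W;\bZ)\to0$. With a \emph{free public downlink}, the BS may at any time send arbitrary messages that both receivers hear without error. We write $C_s^{\rm pub}(r)$ for the secrecy capacity with a public uplink and a free public downlink.

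The results are expressed through
\[
\kappa=1-\frac1K,\qquad
\gamma=\begin{cases}\log\varphi\approx0.694,&B=1,\\ 1,&B\ge2,\end{cases}\qquad
L_0=\Big\lceil\frac KB\Big\rceil+2\lceil\log B\rceil+2,
\]
and
\begin{equation}\label{eq:D}
D(r)=\kappa\,J^{-1}\big(\min\{r/\kappa,1\}\big)\le\sqrt{2\kappa r\ln2}.
\end{equation}
Here $\kappa$ is the probability that a block is separated, and $L_0$ will be the time spent finding both reflectors. By \eqref{eq:J}, the ratio of the two sides of the inequality in \eqref{eq:D} tends to one as $r\to0$.

\subsection{Coding Lemmas}
The first lemma is a form of privacy amplification \cite{BBCM}.

\begin{lemma}\label{lem:hash}
Let $U,Z$ be finite random variables and $\imath=-\log P(U|Z)$. Let $f$ be an independent, uniformly random function from the alphabet of $U$ to $\{0,1\}^m$. Then
\[
H(f(U)|Z,f)\ge m-\E\log(1+2^{m-\imath}).
\]
\end{lemma}
\begin{IEEEproof}
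For fixed $(u,z)$, the mean over $f$ of $\Pr[f(U)=f(u)\,|\,Z=z,f]$ is at most $P(u|z)+2^{-m}$. Apply Jensen's inequality to $-\log$ and average over $(u,z)$.
\end{IEEEproof}

The second lemma is a two-round key agreement of the type in \cite{Maurer,AC}, with the likelihood encoder of \cite{Cuff} in the first round. It uses the soft covering lemma \cite{Cuff}: for a finite pair $(\sigma,Y)$ and any $\rho>I(\sigma;Y)$, there are lists of $\lfloor2^{N\rho}\rfloor$ words such that a uniformly chosen word, sent through $P_{Y|\sigma}^N$, gives an output law whose total variation distance from $P_Y^N$ tends to zero.

A \emph{frame} is a tuple $(U_0,U_1,Y,Z)$ of finite random variables with some law $\mu$. The BS holds $(U_0,U_1)$, the user holds $Y$, and the eavesdropper holds $Z$.

\begin{lemma}\label{lem:tilt}
Let $G$ be a function of $Y$ with $\E_\mu G=0$, and let $\delta>0$ satisfy $|\delta G|\le1$. Define the laws $\mu_\sigma=(1+(-1)^\sigma\delta G)\mu$ for $\sigma\in\{0,1\}$, and put $u=\E_\mu J(\delta|G|)$. Suppose that for both values of $\sigma$,
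\[
H_{\mu_\sigma}(U_\sigma|Y)=\alpha<\beta=H_{\mu_\sigma}(U_\sigma|Z).
\]
Let the parties hold $N$ i.i.d.\ frames, independent of the message, and fix $0<\zeta<\beta-\alpha$. Then a public uplink message of at most $N(u+\zeta)$ bits and a public reply of at most $N\beta$ bits convey a uniform message of at least $N(\beta-\alpha-\zeta)$ bits, with vanishing error probability and leakage $o(N)$ as $N\to\infty$.
\end{lemma}
\begin{IEEEproof}
Let $\sigma$ be a fair bit and draw a frame from $\mu_\sigma$. The frame then has law $\mu$, and the posterior of $\sigma$ is $(1\pm\delta G)/2$. Hence $I(\sigma;Y)=u$. Take a soft covering list $\sigma^N(\cdot)$ of rate $u+\zeta$.

Define an \emph{ideal law} under which the index $F$ is uniform and, given $F$, the frames are independent with laws $\mu_{\sigma_k(F)}$, $k\in[N]$. In the real protocol, the user samples $F$ from its ideal posterior given $Y^N$ and sends it. Since $G$ depends only on $Y$, the real and ideal laws agree conditionally on $Y^N$. Their total variation distance therefore tends to zero.

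We analyze the reply under the ideal law. Let $U$ be the sequence that selects $U_{\sigma_k(F)}$ from frame $k$. By Chebyshev's inequality, applied for each value of $F$,
\[
-\tfrac1N\log P(U|Y^N,F)\to\alpha,\qquad -\tfrac1N\log P(U|Z^N,F)\to\beta
\]
in probability. Hash $U$ to $m=\lfloor N(\beta-\zeta/3)\rfloor$ bits with a random function $f$. The reply consists of the first $\lceil N(\alpha+\zeta/3)\rceil$ hash bits, followed by the modulo-two sum of $W$ and the remaining hash bits.

At most $2^{N(\alpha+\zeta/6)}$ sequences have probability at least $2^{-N(\alpha+\zeta/6)}$ given $(Y^N,F)$. With probability tending to one, $U$ is among them and is the only one that matches the first part of the reply. The user then recovers $W$. The leakage is
\[
I(W;\text{reply},Z^N,F\,|\,f)\le m-H(f(U)|Z^N,F,f)=o(N)
\]
by Lemma \ref{lem:hash}. Fix an $f$ for which both the error probability and the leakage divided by $N$ vanish. All alphabets have size $2^{O(N)}$, so passing to the real law changes these two quantities by $o(1)$.
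\end{IEEEproof}

\section{Main Results}\label{sec:main}
We prove the outer bound first and then the inner bounds. Corollary \ref{cor} combines them into the square-root law.

\subsection{Outer Bound}
\begin{theorem}\label{thm:outer}
For all $K,B,L$ and $r\ge0$,
\begin{equation}\label{eq:outer}
C_s(r)\le\Big(1+\frac{\log K}{L}\Big)D(r)+\frac{3\sqrt r+r}{L}.
\end{equation}
If $B=1$, then also
\begin{equation}\label{eq:outer1}
C_s(r)\le\Big(\log\varphi+\frac{\log K}{L}\Big)D(r)+r\log\varphi+\frac{3\sqrt r+r}{L}.
\end{equation}
Both bounds remain valid with a private uplink, a free public downlink, or both.
\end{theorem}

\begin{IEEEproof}
We exchange the two receivers in a few blocks so that they become exactly symmetric, and then bound the effect of the exchange.

Let $V=(W,\Omega,(A_{i,0},A_{i,1})_{i\in[\ell]})$. It is independent of $\Theta=(\Theta_1,\dots,\Theta_\ell)$. By induction on time, $(V,F)$ determines all inputs and echoes. It therefore determines the track records
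\[
T_{i,b}=\big(A_{i,b},\underline X_{i,1}(A_{i,b}),\dots,\underline X_{i,L}(A_{i,b})\big)\in[K]\times\{0,1\}^L .
\]
For $\theta\in\{0,1\}^\ell$ put $T_\theta=(T_{i,\theta_i})_{i\in[\ell]}$, so that $\bY=T_\Theta$ and $\bZ=T_{\bar\Theta}$. Even with a private uplink, $I(W;\bZ,F)\le r\ell+o(n)$. Fano's inequality thus gives, for any achievable $R$,
\begin{equation}\label{eq:fano}
nR\le I(W;\bY|F)-I(W;\bZ|F)+r\ell+o(n).
\end{equation}

\emph{Step 1: The bias of the labels.} Define
\[
p_i=\Pr[\Theta_i=0\,|\,V,F,\Theta^{i-1}],\qquad \varepsilon_i=|p_i-\tfrac12|.
\]
Let $\varepsilon$ be $\varepsilon_i$ at an independent uniform index $i$. By the chain rule,
\[
\ell\,\E J(2\varepsilon)=I(\Theta;V,F)=I(\Theta;F|V)\le r\ell .
\]
The transcript $F$ is a function of $V$, $\Theta$ and the user's randomness. When block $i$ is not separated, this function does not depend on $\Theta_i$, so $\varepsilon_i=0$. Jensen's inequality on the separated blocks gives $\kappa J(2\E\varepsilon/\kappa)\le r$. Together with \eqref{eq:J}, this yields
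\begin{equation}\label{eq:moments}
2\,\E\varepsilon\le D(r),\qquad \E(2\varepsilon)^2\le2r\ln2 .
\end{equation}

\emph{Step 2: Coupling.} We define bits $M_i$ using fresh randomness. If $\Theta_i$ takes the value of conditional probability $\frac12+\varepsilon_i$, set $M_i=1$ with probability $\varepsilon_i/(\frac12+\varepsilon_i)$. In all other cases set $M_i=0$. Let $\Theta'=\Theta\oplus M$.

Given $(V,F,\Theta^{i-1},M^{i-1})$, the label $\Theta_i$ is still zero with probability $p_i$. Under this conditioning, $M_i=1$ has probability $\varepsilon_i$ and $\Theta_i'$ is fair. Hence $\Theta'$ is uniform and independent of $(V,F)$. Put $\bY'=T_{\Theta'}$ and $\bZ'=T_{\bar\Theta'}$. The triples $(W,F,\bY')$ and $(W,F,\bZ')$ have the same law, so
\begin{align}
I(W;\bY|F)-I(W;\bZ|F)
&=\big[I(W;\bY|F)-I(W;\bY'|F)\big]+\big[I(W;\bZ'|F)-I(W;\bZ|F)\big]\notag\\
&\le I(W;M,\bY|\bY',F)+I(W;M,\bZ'|\bZ,F)\notag\\
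&\le I(M;V,F,\Theta')+I(M;V,F,\Theta)+H(\bY|\bY',M)+H(\bZ'|\bZ,M).\label{eq:four}
\end{align}
The last line uses the chain rule and the facts that $(W,\bY')$ is a function of $(V,F,\Theta')$ and $(W,\bZ)$ is a function of $(V,F,\Theta)$.

\emph{Step 3: The positions of the exchanged blocks.} Condition again on $(V,F,\Theta^{i-1},M^{i-1})$. One value of the fair bit $\Theta_i'$ forces $M_i=0$. Under the other, $M_i=1$ has probability $2\varepsilon_i$. The chain rule gives
\[
H(\Theta,M|V,F)=H(\Theta',M|V,F)=\ell+\tfrac\ell2\,\E h(2\varepsilon).
\]
Thus $H(M|V,F,\Theta)$ and $H(M|V,F,\Theta')$ are both at least $\frac\ell2\E h(2\varepsilon)$. Also $H(M)\le\ell h(\E\varepsilon)$.

Let $\xi$ equal $2\varepsilon$ or $0$ according to an independent fair coin, and put $a=\E\xi=\E\varepsilon$. Each mutual information in \eqref{eq:four} is at most $\ell\,[h(a)-\E h(\xi)]$, which is zero if $a=0$. By \eqref{eq:moments}, $\E\xi^2\le r\ln2$. For $a>0$ we get
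\begin{align}
h(a)-\E h(\xi)&\le\E\Big[\xi\log\frac\xi a\Big]-(1-a)\log(1-a)\notag\\
&\le a\log\frac{\E\xi^2}{a^2}+a\log e
\ \le\ a\log\frac{e\,r\ln2}{a^2}
\ \le\ 2\sqrt{\frac{r}{e\ln2}}\ \le\ \tfrac32\sqrt r.\label{eq:positions}
\end{align}
The second inequality is Jensen's inequality under the law with density $\xi/a$. The fourth follows by maximizing over $a$.

\emph{Step 4: The contents of the exchanged blocks.} If $M_i=0$, block $i$ is the same in $\bY$ and $\bY'$, and the same in $\bZ'$ and $\bZ$. If $M_i=1$, block $i$ of both pairs $(\bY,\bY')$ and $(\bZ',\bZ)$ equals $(T_{i,\Theta_i},T_{i,1-\Theta_i})$. So for any transition kernel $q$, each conditional entropy in \eqref{eq:four} is at most
\begin{equation}\label{eq:kernel}
\sum_{i=1}^\ell\E\big[-M_i\log q(T_{i,\Theta_i}\,|\,T_{i,1-\Theta_i})\big],
\end{equation}
where terms with $M_i=0$ count as zero. The uniform kernel gives $\ell(L+\log K)\E\varepsilon$. Combining this with \eqref{eq:fano}--\eqref{eq:positions} proves \eqref{eq:outer}.

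Now let $B=1$. If $M_i=1$, the block is separated, so the two tracks are never lit together. Let $q$ draw the direction uniformly and draw the $L$ symbols independently according to
\[
q_0(0|1)=1,\qquad q_0(0|0)=\varphi^{-1},\qquad q_0(1|0)=\varphi^{-2}.
\]
This is a kernel because $\varphi^{-1}+\varphi^{-2}=1$. For $(x,x')\ne(1,1)$,
\begin{equation}\label{eq:golden}
-\log q_0(x|x')=(1+x-x')\log\varphi .
\end{equation}
Let $\Delta_i$ be the number of ones on track $0$ minus the number on track $1$ in block $i$. Then \eqref{eq:kernel} equals
\begin{equation}\label{eq:kernel1}
\ell(L\log\varphi+\log K)\,\E\varepsilon+\log\varphi\sum_{i}\E\big[M_i(-1)^{\Theta_i}\Delta_i\big].
\end{equation}
Given $(V,F,\Theta^{i-1})$, the variable $\Delta_i$ is fixed, and both $M_i(-1)^{\Theta_i}$ and $\frac12(-1)^{\Theta_i}$ have mean $p_i-\frac12$. The $i$th summand is therefore $\frac12\E[(-1)^{\Theta_i}\Delta_i]$, which is at most $L/2$.

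If the uplink is silent throughout block $i$, then $\Delta_i$ is a function of $V$ and the uplink symbols of earlier blocks. It is then independent of $\Theta_i$, and the summand is zero. By \eqref{eq:uplink}, at most $r\ell$ blocks are not silent. The sum in \eqref{eq:kernel1} is thus at most $r\ell L/2$, which proves \eqref{eq:outer1}.

Finally, the transcript of a public downlink is a function of $(V,F)$. Adjoin it to $F$ in the conditioning in \eqref{eq:fano} and \eqref{eq:four}. Every step is unchanged.
\end{IEEEproof}

\subsection{Inner Bound}
\begin{theorem}\label{thm:inner}
\begin{enumerate}
\item[(a)] For all $K,B,L$ and $0<r\le2/K$,
\[
C_s(r)\ge\frac{\gamma\sqrt r}{(K+1)\sqrt{2K}} .
\]
\end{enumerate}
In the remaining parts, assume $L'=L-L_0\ge1$.
\begin{enumerate}
\item[(b)] If $r\ge1$, then $C_s(r)\ge\kappa L'/L$.
\item[(c)] Let $0<\delta\le1$ and $t=1/\kappa+\gamma(1+\delta)/2$. If $r\ge J(\delta)/t$, then $C_s(r)\ge\gamma\delta L'/(tL)$. Moreover, for every $r\ge0$,
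\[
C_s(r)\ge\frac{\gamma L'}{2L}D(r),\qquad C_s^{\rm pub}(r)\ge\frac{\gamma L'}{L}D(r).
\]
\item[(d)] There is a function $\omega$, independent of $K,B,L$, with $\omega(r)\to0$ as $r\to0$, such that
\[
C_s(r)\ge(1-\omega(r))\,\frac{\gamma L'}{L}\sqrt{2\kappa r\ln2}.
\]
\end{enumerate}
\end{theorem}

\begin{IEEEproof}
We may assume $r>0$. Suppose that a scheme uses $t$ blocks and $u\le rt$ uplink bits per frame, and delivers $s$ secret bits per frame, each up to an arbitrarily small slack. Then
\begin{equation}\label{eq:account}
C_s(r)\ge\frac{s}{Lt},
\end{equation}
because the slack in the uplink can be absorbed by adding idle blocks.

The \emph{payload law} is the following symmetric law on pairs of bits. For $B\ge2$ it is uniform. For $B=1$, the pairs $10$, $01$ and $00$ have probabilities proportional to $1$, $1$ and $\varphi$, so that the conditional law of either bit given the other is $q_0$. In both cases the pair can be sent in two distinct directions, and each bit has conditional entropy $\gamma$ given the other. For $B=1$ this follows from \eqref{eq:golden} and symmetry.

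\emph{Proof of (a).} A frame is one block, and the echoes are ignored. The BS draws $L$ i.i.d.\ payload pairs and sends the resulting strings $U_0,U_1$ in directions $1,2$. Let $Y$ and $Z$ be the direction and outputs of the user and of the eavesdropper. Take
\[
G=\mathbf 1\{S^{(l)}=1\}-\mathbf 1\{S^{(l)}=2\},\qquad \delta=\sqrt{Kr/2}.
\]
Then $u=2J(\delta)/K\le r$. Passing from $\mu$ to $\mu_0$ changes only the law of $S^{(l)}$, which is independent of $(U_0,U_1,Z)$. Hence $\beta=H_\mu(U_0|Z)=H_\mu(U_0|Y)\le L$. The change moves probability $\delta/K$ from direction $2$, where the user's uncertainty about $U_0$ is $\gamma L$, to direction $1$, where it is zero. So $\beta-\alpha=\delta\gamma L/K$. The case of $\mu_1$ is symmetric.

The reply in Lemma \ref{lem:tilt} is sent with an erasure code in direction $1$, which carries $L/K$ bits per block. Thus \eqref{eq:account} applies with $t=K+1$ and gives (a).

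\emph{Acquisition.} In (b)--(d), every block starts with the following $L_0$ uses. The BS partitions $[K]$ into $\lceil K/B\rceil$ sets of size at most $B$ and lights them in turn. It then locates each track within its set by bisection, using $\lceil\log B\rceil$ uses per track. Finally it lights $A_{i,0}$ alone and then $A_{i,1}$ alone.

In the last two uses a receiver sees $11$ if the block is not separated. Otherwise it sees $10$ on track $0$ and $01$ on track $1$. So both receivers learn whether the block is separated and, if it is, they learn $\Theta_i$.

The other $L'$ uses can carry $L'$ public bits without error and without any uplink. To send $x$ in a separated block, the BS puts $x$ on track $0$ and $1-x$ on track $1$. In any other block it puts $x$ in the common direction. We send the reply of Lemma \ref{lem:tilt} in this way.

\emph{Proof of (b).} After acquisition the user sends one bit, which is $\Theta_i$ if the block is separated. In separated blocks the BS sends $L'$ message bits on that track alone, and in other blocks it sends zeros. The eavesdropper's view is independent of $W$. The law of large numbers gives the rate $\kappa L'/L$.

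\begin{algorithm}[t]
\caption{JCAS scheme with one noisy vote per group of blocks}\label{alg}
\begin{algorithmic}[1]
\State \textbf{Fixed in the code:} a group size $g$, a hash function $f$, and a pair of hash values $\Lambda$ for each of $N$ frames.
\State Run acquisition in every block. Group the first $gN$ separated blocks into $N$ frames.
\For{each frame}
\State Draw payload strings $(U_0,U_1)$ conditioned on $(f(U_0),f(U_1))=\Lambda$, and send $U_b$ on track $b$.
\State The user records $G$, its number of blocks on track $0$ minus its number on track $1$.
\EndFor
\State The user sends the uplink message of Lemma \ref{lem:tilt}, which selects one track in each frame.
\State The BS hashes the selected strings and sends the public reply of Lemma \ref{lem:tilt}.
\end{algorithmic}
\end{algorithm}

\emph{Frames for (c) and (d).} Both parts use Algorithm \ref{alg}. A frame occupies $g$ separated blocks, whose labels $\theta\in\{0,1\}^g$ are uniform. Let $(U_0,U_1)$ consist of $gL'$ i.i.d.\ payload pairs, and put $\lambda=\gamma L'$. Write $U_\theta$ for the string that follows track $\theta_k$ in the $k$th block. Fix a function $f:\{0,1\}^{gL'}\to\{0,1\}^m$ and set
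\[
\Lambda=(f(U_0),f(U_1)),\quad Y=(\theta,U_\theta,\Lambda),\quad Z=(\theta,U_{\bar\theta},\Lambda),\quad G=\sum_{k=1}^g(-1)^{\theta_k}.
\]

The values $\Lambda$ need not be transmitted. Following the method of \cite{YAG}, first regard them as public randomness, drawn in advance from their marginal law. The BS then draws $(U_0,U_1)$ from the conditional law. Since this randomness is independent of $W$, the error probability and the leakage are averages over its values. Some value makes both the error probability and the leakage rate small, and we fix that value in the code.

For $N$ frames we reserve $\lceil(1+\zeta)gN/\kappa\rceil$ blocks, with $\zeta>0$ small, and send zero payload in those not used. If too few blocks are separated, which has vanishing probability, the BS sends nothing that depends on $W$. Otherwise, given all the track directions, the frames are i.i.d.\ with the stated law. Apart from $Z^N$, the uplink message and the reply, the eavesdropper's view depends only on the track directions and the labels of the other blocks. These are independent of the frames and of $W$. So Lemma \ref{lem:tilt} and \eqref{eq:account} apply with
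\begin{equation}\label{eq:time}
t=\frac g\kappa+\frac\beta{L'},\qquad s=\beta-\alpha .
\end{equation}

To compute $\alpha$ and $\beta$, fix $\theta$ and let $\psi(\theta)=H(U_0|U_\theta,\Lambda)$. The unseen part of $U_0$ lies in the $(g-G)/2$ blocks with $\theta_k=1$. The unseen part of $U_1$ lies in the other blocks. Hence $U_0$ and $U_1$ are independent given $U_\theta$, and $f(U_1)$ can be dropped from the conditioning. This gives
\begin{equation}\label{eq:psi}
\psi(\theta)=\frac{\lambda(g-G)}2-m+d(\theta),\qquad d(\theta):=m-H(f(U_0)|U_\theta)\ge0 .
\end{equation}
The law $\mu_0$ changes only the distribution of $\theta$, and complementing $\theta$ changes the sign of $G$. With expectations over uniform $\theta$, we therefore have
\begin{equation}\label{eq:ab}
\alpha=\E[(1+\delta G)\psi(\theta)],\qquad \beta=\E[(1-\delta G)\psi(\theta)].
\end{equation}
Exchanging the tracks shows that $U_1$ has the same two entropies under $\mu_1$.

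\emph{Proof of (c).} Take $g=1$ and $m=0$. Then $\alpha=\lambda(1-\delta)/2$, $\beta=\lambda(1+\delta)/2$ and $u=J(\delta)$. Equations \eqref{eq:account} and \eqref{eq:time} give the first claim. For the others take $\delta=D(r)/\kappa$, so that $J(\delta)\le r/\kappa\le rt$. The bound on $C_s$ follows from $t\le2/\kappa$. With a free public downlink the reply takes no blocks, so $t=1/\kappa$.

\emph{Proof of (d).} In (c) the reply takes a constant fraction of the time. We now choose $m$ so large that the reply becomes negligible, and so small that almost no secrecy is lost. For $r\le10^{-3}$ put
\[
g=\lfloor r^{-1/3}\rfloor,\qquad \eta=g^{-1/3},\qquad m=\big\lfloor(\tfrac12-\eta)\lambda g\big\rfloor,\qquad \delta^2=\frac{2r\ln2}{\kappa}\,(1-3r^{1/3}).
\]
Below, $o(1)$ refers to $r\to0$. It is uniform in $K,B,L$, because $\frac12\le\kappa<1$ and $\lambda>\frac12$.

We have $\delta^2G^2\le\delta^2g^2\le3r^{1/3}<1$ and $\E G^2=g$. So \eqref{eq:J} gives
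\[
u=\E J(\delta|G|)\le\frac{\delta^2g}{2(1-3r^{1/3})\ln2}=\frac{rg}\kappa\le rt .
\]

Next we choose $f$. Under $\mu$, the variable $\imath=-\log P(U_0|\theta,U_\theta)$ is a sum of $g$ i.i.d.\ terms with mean $\lambda/2$. Each term lies in $[0,2\lambda]$, by \eqref{eq:golden} if $B=1$ and trivially otherwise. Hoeffding's inequality gives
\[
\Pr[\imath<(1-\eta)\lambda g/2]\le e^{-\eta^2g/8}.
\]
Outside this event, $m-\imath\le-\eta\lambda g/2$. By Lemma \ref{lem:hash}, some fixed $f$ satisfies
\[
\E d(\theta)\le(m+1)e^{-\eta^2g/8}+2\cdot2^{-\eta\lambda g/2}=\lambda\cdot o(1).
\]
Substituting \eqref{eq:psi} into \eqref{eq:ab}, and using $\E G=0$, $|G|\le g$ and $\psi\ge0$, we obtain
\begin{align*}
\beta-\alpha&=-2\delta\,\E[G\psi]=\delta\lambda g-2\delta\,\E[Gd]\ge\delta\lambda g\,(1-o(1)),\\
\beta&\le2\,\E\psi\le2(\eta\lambda g+1+\E d)=\lambda g\cdot o(1).
\end{align*}
Since $\lambda\le L'$, equation \eqref{eq:time} gives $t=(1+o(1))g/\kappa$. By \eqref{eq:account}, $C_s(r)\ge(1-o(1))\kappa\delta\lambda/L$, which is (d) for all sufficiently small $r$. For the other values of $r$, take $\omega(r)=1$.
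\end{IEEEproof}

\subsection{The Square-Root Law}
\begin{corollary}\label{cor}
Fix $K\ge2$ and $B$. The following statements hold with either a public or a private uplink.
\begin{enumerate}
\item[(i)] For every $L$, $C_s(0)=0$, and $C_s(r)/\sqrt r$ stays between two positive constants as $r\to0$.
\item[(ii)] For every $L>L_0$,
\[
\gamma\Big(1-\frac{L_0}L\Big)\le\liminf_{r\to0}\frac{C_s(r)}{\sqrt{2\kappa r\ln2}}\le\limsup_{r\to0}\frac{C_s(r)}{\sqrt{2\kappa r\ln2}}\le\gamma+\frac{\log K+4}{L}.
\]
As $r\to0$ and $L\to\infty$ at any relative speed,
\[
C_s(r)=(\gamma+o(1))\sqrt{2\kappa r\ln2}.
\]
\item[(iii)] If $r\ge1$, then $\lim_{L\to\infty}C_s(r)=\kappa$. If $r<\kappa$, then $\limsup_{L\to\infty}C_s(r)<\kappa$.
\item[(iv)] If $B\ge2$, then for every $r\ge0$,
\[
\tfrac12D(r)\le\liminf_{L\to\infty}C_s(r)\le\limsup_{L\to\infty}C_s(r)\le D(r)=\lim_{L\to\infty}C_s^{\rm pub}(r).
\]
\end{enumerate}
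\end{corollary}
\begin{IEEEproof}
The upper bounds follow from Theorem \ref{thm:outer} and \eqref{eq:D}. In (ii) we use $3/\sqrt{2\kappa\ln2}<4$, and in (iii) we use $D(r)<\kappa$ for $r<\kappa$. The lower bounds in (i)--(iv) follow from parts (a), (d), (b) and (c) of Theorem \ref{thm:inner}, respectively.
\end{IEEEproof}

The labels matter little for ordinary communication: the public transmission described above has rate $1-L_0/L$ even at $r=0$, where the secrecy capacity is zero.

Part (iii) shows that one bit per block replaces the labels completely for long blocks. Indeed, with labeled echoes and no uplink, any achievable secrecy rate obeys $nR\le H(\bY|\bZ)+o(n)$. Since the two receivers have equal outputs when they share a direction, $H(\bY|\bZ)\le\ell(\log K+\kappa L)$. So the long-block secrecy capacity of the model in \cite{source} is also at most $\kappa$.\footnote{The lower bound stated in \cite[Theorem 2]{source} tends to $1$ as $L\to\infty$, so it cannot hold for all $L$. We use none of the bounds of \cite{source}.}

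\section{Numerical Examples}\label{sec:num}
Table \ref{tab} evaluates the bounds for $K=32$ and $B\ge2$ in the limit $L\to\infty$. The first row is the rate $\kappa r$ obtained by identifying the user in a fraction $r$ of the blocks. The second row is Theorem \ref{thm:inner}(c), with $\delta$ chosen so that $J(\delta)=rt$. The third row is the outer bound, which is also the limit of $C_s^{\rm pub}(r)$.

\begin{table}[h]
\centering
\caption{Long-block secrecy rates in bits per channel use, for $K=32$ and $B\ge2$.}\label{tab}
\begin{tabular}{lcccc}
\toprule
Uplink bits per block, $r$ & $10^{-4}$ & $10^{-3}$ & $10^{-2}$ & $10^{-1}$\\
\midrule
Identification in a fraction $r$ of the blocks & 0.0001 & 0.0010 & 0.0097 & 0.097\\
Inner bound, Theorem \ref{thm:inner}(c) & 0.0095 & 0.0298 & 0.0927 & 0.274\\
Outer bound $D(r)$ & 0.0116 & 0.0366 & 0.1157 & 0.362\\
\bottomrule
\end{tabular}
\end{table}

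With one uplink bit per thousand blocks, giving a little information about every label yields about thirty times the rate of reporting a few labels exactly. The gap between the last two rows is due to the time spent on the reply. By Theorem \ref{thm:inner}(d), grouping the blocks makes the relative gap vanish as $r\to0$.

\section{Conclusion}\label{sec:conc}
With unlabeled echoes, the secrecy capacity of the BBP channel is zero unless the user signals, and it grows as the square root of the signaling rate near zero. For long blocks, a small secrecy rate $R$ needs about $R^2/(2\kappa\gamma^2\ln2)$ uplink bits per block, whether or not the eavesdropper hears them. In this regime a single beam needs $1/(\log\varphi)^2\approx2.07$ times the signaling of two beams.

Two quantities remain undetermined. One is the exact coefficient of $\sqrt r$ at finite $L$, which Corollary \ref{cor}(ii) locates to within $O((K/B+\log K)/L)$ for $L>L_0$. The other is the exact long-block secrecy capacity for $0<r<1$, which we have found only for $B\ge2$ with a free public downlink.

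\end{document}
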